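# Bayesian Ambiguity Sets under Arbitrary Priors: A Fourth-Root Law for Distributionally Robust Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how large an ambiguity set must be to satisfy the posterior feasibility guarantee of Gupta (2019) for all concave constraints when the prior is arbitrary. The unknown distribution lives on a compact metric space and is drawn from the prior. The data are conditionally i.i.d., and the risk level is fixed. We assume no parametric model, posterior consistency or Bernstein–von Mises theorem.

For every prior and most sample sizes between $N$ and $2N$, a Wasserstein ball around the posterior predictive distribution satisfies the guarantee with a radius controlled by an entropy integral of the sample space. In the worst case over priors, this radius is optimal among sets of any shape up to a factor $O(\log N)$. On the unit ball in dimension $m\ge5$, with $N\ge m$, our bounds agree up to constants independent of $m$. The optimal order is $(m/N)^{1/4}N^{-1/m}$, whereas confidence regions require $N^{-1/m}$. The restriction to most sample sizes is necessary: at a prescribed sample size, the worst case returns to $N^{-1/m}$. With $d$ scenarios, a small total variation diameter requires, in the worst case, on the order of $d$ observations for confidence regions, $\sqrt d$ (up to a logarithm) for Bayesian sets at a prescribed sample size, and $\log d$ for Bayesian sets at a typical one.

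*Key words:* robust optimization, Bayesian nonparametrics, Wasserstein distance, curse of dimensionality

## 1. Introduction

Consider a constraint $g(P,\mathbf x)\le0$ that depends on a decision $\mathbf x$ and on a distribution $P$ known only through a sample. Distributionally robust optimization (DRO) builds an ambiguity set $\mathcal P$ from the sample and imposes

$$\sup_{Q\in\mathcal P}g(Q,\mathbf x)\le0. \tag{1}$$

The usual justification is that $\mathcal P$ contains $P$ with high probability. This requirement is expensive. For $m$-dimensional data, Wasserstein confidence balls have radius of order $N^{-1/m}$ (Fournier and Guillin 2015, Mohajerin Esfahani and Kuhn 2018). Smaller radii have been justified asymptotically (Blanchet et al. 2019) and for loss classes of controlled complexity (Gao 2023), but those radii depend on the optimization problem.

Gupta (2019) proposed asking instead that every robust feasible decision be feasible with high *posterior* probability. When $g$ is concave in the distribution, $\mathcal P$ then need not contain $P$. For a regular $d$-parameter model and a fixed smooth prior, he showed that as $N\to\infty$ such sets can be $\Omega(\sqrt d)$ times smaller than confidence regions. The argument rests on the Bernstein–von Mises theorem, which can fail in infinite dimension (Freedman 1999). For this reason, Appendix B of his paper leaves nonparametric and moment-based sets open.

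Several questions follow. Does the Bayesian advantage depend on the posterior being nearly normal? Can it remove the curse of dimensionality without restricting the decision problem? How much of it survives under the least favorable prior?

We answer these questions under two assumptions.

**Assumption 1.** *The sample space $(\Xi,\rho)$ is a compact metric space with diameter $\Delta>0$. The distribution $P$ is drawn from a known, arbitrary prior $\Pi$. Given $P$, the observations $\xi_1,\xi_2,\dots$ are i.i.d. with law $P$.*

**Assumption 2.** *For each $\mathbf x$, the function $g(\cdot,\mathbf x)$ is real-valued, concave and weakly upper semicontinuous.*

The key observation is that the required radius is governed by the largest posterior standard deviation of a *single* Lipschitz expectation. If a bounded expectation has posterior standard deviation $s$, the next observation reduces the predictive entropy by order $s^4$. The entropy available to be spent depends only on the sample space. Hence $s$ must be small at most sample sizes, even when the posterior is far from concentrated.

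This entropy-spending argument is the pinning lemma of Montanari (2008) and Raghavendra and Tan (2012). Eldan (2020) and El Alaoui and Montanari (2022) give Gaussian versions. We combine it with chaining in the manner of Dudley (1969). Most of our effort goes into the converse, which needs one prior whose posterior is split at nearly every sample size in a long window. The closest construction we know is due to Elder (2016), who used error-correcting codes to split a posterior at a chosen sample size.

Within DRO, Dellaporta et al. (2024, 2025) center relative entropy and kernel balls at a posterior predictive distribution. Camerlenghi et al. (2022) study Wasserstein posterior contraction, which concerns the larger sets that contain $P$. To our knowledge, the worst-case size needed for posterior feasibility has not been determined before.

Our main contributions, all for a fixed risk level, are as follows.

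1. We bound the required Wasserstein radius, for every prior and a randomized sample size, by a fourth-root entropy integral (Thm. 2). The bound does not involve the constraint or the decision space.
2. We prove a lower bound for ambiguity sets of any shape (Thm. 3). For a sample size uniform between $N$ and $2N$, the two bounds determine the worst case over priors up to $O(\log N)$ on every compact metric space. They determine it up to constants on finite sets, on norm balls of dimension $m\ge5$, and on Lipschitz paths (Cor. 2).
3. For the same random sample size and covariance at most the identity, we find the worst-case order $m^{1/4}/\sqrt N$ for ambiguity in a mean vector of dimension $m\le N$ (Thm. 4).
4. At a prescribed sample size, we show that the worst-case advantage disappears on norm balls of dimension $m\ge5$. On $d$ scenarios it survives, with a threshold at $N\approx\sqrt d$ up to a logarithm (Thms. 5 and 6).

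Optimality here is in the worst case over priors, whereas Gupta's notion holds prior by prior in the limit. Our guarantees are Bayesian and do not assert feasibility for each fixed $P$.

### 1.1. Notations

Write $Qf=\int f\,dQ$ and $[k]=\{1,\dots,k\}$. The Wasserstein distance is $W(Q,Q')=\sup_f|Qf-Q'f|$, where the supremum is over 1-Lipschitz $f$. Diameters of ambiguity sets are measured in $W$. Let $\mathcal N(h)$ be the least number of closed balls of radius $h$ that cover $\Xi$.

Unless noted, $\Pr$ and $\mathbb E$ refer to all sources of randomness. We write $\mathrm{KL}$ for relative entropy and $I$ for mutual information, both in natural units. The symbols $c,C$ denote positive constants that may change between occurrences. The relation $\asymp$ hides factors that depend only on the risk level $\epsilon$.

## 2. Model Setup and Background

Let $\mathcal S_n=(\xi_1,\dots,\xi_n)$. Denote the posterior by $\Pi_n$ and the posterior predictive distribution by $\bar P_n=\mathbb E[P\mid\mathcal S_n]$. Fix $0<\epsilon<1/2$.

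**Definition 1 (Posterior Feasibility; Gupta 2019).** A set $\mathcal P$ of distributions is *valid* given $\mathcal S_n$ if Eq. (1) implies $\Pi_n(g(P,\mathbf x)\le0)\ge1-\epsilon$ for every $\mathbf x$ and every $g$ satisfying Assumption 2.

We allow a random sample size $\nu$, independent of $P$ and the observations.

**Definition 2 (Worst-Case Diameter).** Let $\mathfrak D(\nu)$ be the supremum of those $t$ for which, under some prior and on an event of probability at least $1/3$, every set valid given $\mathcal S_\nu$ has diameter at least $t$. Write $\mathfrak D_N^{\rm typ}$ when $\nu$ is uniform on $\{N,\dots,2N-1\}$, and $\mathfrak D_N^{\rm fix}$ when $\nu=N$.

### 2.1. Examples

**Example 1 (Finite support).** $\Xi$ consists of $d\ge2$ scenarios at mutual distance 1. Then $W$ is the total variation distance, and $\mathcal N(h)=d$ for $h<1$.

**Example 2 (Bounded vectors).** $\Xi$ is the unit ball of any norm on $\mathbb R^m$. A volume comparison gives $h^{-m}\le\mathcal N(h)\le(3/h)^m$ for $h\le1$.

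**Example 3 (Paths).** $\Xi$ is the set of 1-Lipschitz functions from $[0,1]$ to $[0,1]$, such as demand curves, under the supremum norm. Here $\log\mathcal N(h)$ is of order $1/h$ for $h<1/2$ (Kolmogorov and Tikhomirov 1959).

## 3. Constructing Ambiguity Sets under Arbitrary Priors

Define

$$\sigma_n^2=\sup_{f\ 1\text{-Lipschitz}}\operatorname{Var}(Pf\mid\mathcal S_n),\qquad \mathcal B_n(r)=\{Q:W(Q,\bar P_n)\le r\}.$$

The supremum is taken after the data are seen. Our first result is an infinite-dimensional form of Thm. 3 of Gupta (2019).

**THEOREM 1.** *The ball $\mathcal B_n(r)$ is valid whenever $r\ge\sigma_n\sqrt{1/\epsilon-1}$. Moreover, for any $r>0$, if $g(\cdot,\mathbf x)\le0$ on $\mathcal B_n(r)$, then $\Pi_n(g(P,\mathbf x)>0)\le\sigma_n^2/r^2$.*

### 3.1. A Prior-Free Bound on the Radius

For integers $N,w\ge1$, let

$$\varphi_{N,w}(d)=\min\left\{1,\frac{\log(1+d/N)}{w}\right\}^{1/4},\qquad \mathcal J_{N,w}=\int_0^{\Delta/2}\varphi_{N,w}(\mathcal N(h))\,dh .$$

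**THEOREM 2.** *Suppose $\nu\ge N$ and $\Pr(\nu=n)\le1/w$ for all $n$. Then, for every prior,*

$$(\mathbb E\,\sigma_\nu^4)^{1/4}\le5\,\mathcal J_{N,w}.$$

*Consequently, for $0<\delta<1$, the ball $\mathcal B_\nu\big(5\delta^{-1/4}\epsilon^{-1/2}\mathcal J_{N,w}\big)$ is valid with probability at least $1-\delta$.*

The center of this ball depends on the prior, but its radius does not.

**COROLLARY 1.** *Let $\nu$ be as in Thm. 2, let $r=5\mathcal J_{N,w}/\sqrt\epsilon$, and let $g$ be jointly measurable. If $\hat{\mathbf x}$ is a measurable function of $\mathcal S_\nu$ that satisfies Eq. (1) for $\mathcal B_\nu(r)$, then $\Pr(g(P,\hat{\mathbf x})\le0)\ge1-\epsilon$.*

For instance, take any family of losses that are 1-Lipschitz in $\xi$. The robust optimal value bounds the true cost of the robust solution with probability at least $1-\epsilon$. It exceeds the Bayes-optimal expected cost by at most $r$, however rich the family is.

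**REMARK 1.** A decision maker with $2N-1$ observations can obtain $w=N$ by withholding a random number of them. The guarantee then refers to the retained data, and the decision must not use the rest (cf. Thm. 17 of Gupta 2019).

## 4. Lower Bounds and Relative Size

No other center or shape can do much better than $\mathcal B_\nu$ in the worst case.

**THEOREM 3.** *For each $0<\delta<1$ there is $c=c(\epsilon,\delta)>0$ with the following property. Let $\nu$ take values in $\{N,\dots,2N-1\}$, and let $0<h<\Delta/2$. Then there is a prior under which, with probability at least $1-\delta$, every set valid given $\mathcal S_\nu$ has diameter at least $c\,h\,\varphi_{N,N}(\mathcal N(h))$.*

**COROLLARY 2 (Fourth-Root Law).** *On every compact metric space,*

$$c\sup_{0<h<\Delta/2}h\,\varphi_{N,N}(\mathcal N(h))\ \le\ \mathfrak D_N^{\rm typ}\ \le\ C\,\mathcal J_{N,N},$$

*where $c,C$ depend only on $\epsilon$. The integral $\mathcal J_{N,N}$ is at most $1+\frac12\log N$ times the supremum. Moreover:*

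1. *In Ex. 1, $\mathfrak D_N^{\rm typ}\asymp\min\{1,\log(1+d/N)/N\}^{1/4}$.*
2. *In Ex. 2 with $m\ge5$, $\mathfrak D_N^{\rm typ}\asymp\min\{1,m/N\}^{1/4}N^{-1/m}$.*
3. *In Ex. 3 with $N\ge2$, $\mathfrak D_N^{\rm typ}\asymp N^{-1/4}(\log N)^{-3/4}$.*

For $d\le N$, the first rate is $d^{1/4}/\sqrt N$. This is the geometric mean of the rate $1/\sqrt N$ for a fixed smooth prior and the classical confidence radius $\sqrt{d/N}$.

### 4.1. The Least Favorable Prior

The prior behind Thm. 3 superposes many weak features of amplitude $s$. Each feature is chosen from its own random codebook, as in the superposition codes of Joseph and Barron (2012). While a feature is being decoded, the posterior has two parts separated by order $s$. Heuristically this lasts about $1/s^2$ observations, so $Ns^2$ features can cover the window.

The difficulty is that decoding one feature helps decode the others, so they might all be decoded together. We rule this out by randomizing the codebook sizes. The probability that two features are being decoded simultaneously is then controlled by a conditional mutual information, which we bound by the chain rule.

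### 4.2. Moment-Based Ambiguity Sets

Let $\Xi\subset\mathbb R^m$, and let $\mu(Q)$ denote the mean of $Q$.

**THEOREM 4.** *Let $\nu$ be uniform on $\{N,\dots,2N-1\}$ and let $0<\delta<1$. Consider priors under which the covariance matrix of $P$ is almost surely at most the identity.*

1. *If $N\ge\sqrt{2m/\delta}$, then for every such prior the set*
$$\Big\{Q:\|\mu(Q)-\mu(\bar P_\nu)\|_2\le(2m/\delta)^{1/4}/\sqrt{\epsilon N}\Big\}$$
*is valid with probability at least $1-\delta$.*
2. *If $m\le N$, there are a finite $\Xi\subset\mathbb R^m$ and such a prior for which, with probability at least $1-\delta$, every valid set contains two distributions whose means are at least $c(\epsilon,\delta)\,m^{1/4}/\sqrt N$ apart.*

## 5. Prescribed Sample Sizes

Thm. 2 allows a few exceptional sample sizes. With finite support, even these can be controlled.

**THEOREM 5.** *In Ex. 1, for every prior and every $N\ge1$,*

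$$\mathbb E\,\sigma_N^4\le C\,\frac{\sqrt d\,\log d}{N}\,\min\Big\{1,\frac dN\Big\},$$

*where $C$ is absolute. In particular, $\mathfrak D_N^{\rm fix}\to0$ whenever $N/(\sqrt d\log d)\to\infty$.*

The proof borrows the idea of sample amplification from Axelrod et al. (2020). Once repeated observations are common, duplicating an old observation is almost indistinguishable from drawing a new one. Hence no single observation can be very informative. A posterior covariance bound with the same exponent $3/2$ in the dimension is known for Gaussian noise (arXiv:2612.37978, Prop. 5.1).

The threshold $\sqrt d$ cannot be lowered, and there is no comparable gain for continuous data.

**THEOREM 6.**

1. *In Ex. 1, if $d\ge100N^2$, then $\mathfrak D_N^{\rm fix}\ge1/4$.*
2. *In Ex. 2 with $m\ge5$, $\mathfrak D_N^{\rm fix}\asymp N^{-1/m}$.*

Part 1 uses a linear-code prior in the spirit of Elder (2016). In part 2, fine digits of the observations supply exactly the information that is lost when coarse locations repeat.

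## 6. Comparison with Confidence and Credible Regions

For reference, we record a standard packing bound for sets that must contain $P$.

**THEOREM 7.** *Suppose $\mathcal N(h)\ge64N$. There is a prior under which, for every $n\le2N$, any rule with $\Pr(P\in\mathcal P(\mathcal S_n))\ge1-\epsilon$ has diameter at least $h/8$ with probability at least $1/4$.*

This covers both confidence regions and credible regions, and it shows that randomizing the sample size does not help them. Table 1 collects the comparison.

**Table 1. Worst-case orders at a fixed risk level.**

| | Confidence regions (lower bound) | Valid sets, prescribed size | Valid sets, typical size |
|---|---|---|---|
| Diameter in Ex. 2, $5\le m\le N$ | $N^{-1/m}$ | $N^{-1/m}$ | $(m/N)^{1/4}N^{-1/m}$ |
| Observations needed for a small constant diameter in Ex. 1 | $d$ | between $\sqrt d$ and $\sqrt d\log d$ | $\log d$ |

## 7. Conclusion

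At typical sample sizes, the advantage of posterior feasibility over coverage does not depend on asymptotic normality. For every correctly specified prior, it yields Wasserstein sets on norm balls whose rate does not deteriorate to zero as the dimension grows. These sets protect all concave constraints, even though they need not contain the true distribution.

We have not determined the best dependence on $\epsilon$, the logarithmic factor in dimension four, or the exact rate in Ex. 1 at a prescribed sample size. The results are statistical, and computing $\bar P_n$ may be hard for a general prior.

## Appendix: Proofs

### A.1. Upper Bounds

*Proof of Thm. 1.* Suppose $g(\cdot,\mathbf x)\le0$ on $\mathcal B_n(r)$. Let $E=\{g(P,\mathbf x)>0\}$, and assume $q=\Pi_n(E)>0$. Put $P_E=\mathbb E[P\mid\mathcal S_n,E]$.

An upper semicontinuous concave function is an infimum of continuous affine functions, so Jensen's inequality applies and gives $g(P_E,\mathbf x)>0$. Hence $W(P_E,\bar P_n)>r$. On the other hand, for 1-Lipschitz $f$,

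$$q\,|P_Ef-\bar P_nf|=|\operatorname{Cov}(\mathbf 1_E,Pf\mid\mathcal S_n)|\le\sigma_n\sqrt{q(1-q)}.$$

Thus $r<\sigma_n\sqrt{1/q-1}$, which gives both claims. □

**LEMMA EC.1.** *Fix a Borel partition of $\Xi$ into at most $d$ cells. Let $\tau_n^2$ be the supremum of $\operatorname{Var}(Pf\mid\mathcal S_n)$ over functions $|f|\le1$ that are constant on cells. Then*

$$\sum_{n\ge N}\mathbb E\,\tau_n^4\le2\log(1+d/N).$$

*Proof.* Let $p$ and $\bar p_n$ be the vectors of cell probabilities under $P$ and $\bar P_n$. For $f$ as in the statement,

$$\operatorname{Var}(Pf\mid\mathcal S_n)=\mathbb E\big[(\bar P_{n+1}f-\bar P_nf)\,f(\xi_{n+1})\mid\mathcal S_n\big]\le\mathbb E\big[\|\bar p_{n+1}-\bar p_n\|_1\mid\mathcal S_n\big].$$

The right side does not depend on $f$. Therefore

$$\mathbb E\,\tau_n^4\le\mathbb E\|\bar p_{n+1}-\bar p_n\|_1^2. \tag{EC.1}$$

Let $\kappa_n=\mathbb E\,\mathrm{KL}(p\,\|\,\bar p_n)$. The tower property gives $\kappa_n-\kappa_{n+1}=\mathbb E\,\mathrm{KL}(\bar p_{n+1}\|\bar p_n)$. By Pinsker's inequality, $\mathbb E\,\tau_n^4\le2(\kappa_n-\kappa_{n+1})$, so the sum is at most $2\kappa_N$.

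The posterior mean minimizes expected relative entropy loss. Compare it with the add-one estimator $(N_i+1)/(N+d)$, where the $N_i$ are the cell counts. Since $\mathbb E[1/(N_i+1)\mid P]\le1/((N+1)p_i)$, Jensen's inequality gives

$$\kappa_N\le\mathbb E\sum_ip_i\log\frac{p_i(N+d)}{N_i+1}\le\log\frac{N+d}{N+1}.\qquad\square$$

*Proof of Thm. 2.* Let $h_k=2^{-k}\Delta$. Let $\pi_k$ be a Borel nearest-point map onto an $h_k$-net of size $\mathcal N(h_k)$, and note that $\pi_0$ is constant. Fix $K$, and set $q_K=\pi_K$ and $q_{k-1}=\pi_{k-1}\circ q_k$. For 1-Lipschitz $f$,

$$f=f\circ q_0+\sum_{k=1}^K(f\circ q_k-f\circ q_{k-1})+(f-f\circ q_K).$$

The first term is constant, and the last is bounded by $h_K$. The $k$th summand is bounded by $2h_k$ and is a function of $q_k$. Hence $\sigma_n\le h_K+\sum_k2h_k\tau_n^{(k)}$, where $\tau_n^{(k)}\le1$ refers to the partition induced by $q_k$.

Lemma EC.1 and the condition on $\nu$ give $\|\tau_\nu^{(k)}\|_{L^4}\le2^{1/4}\varphi_{N,w}(\mathcal N(h_k))$. Because $\mathcal N$ is non-increasing,

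$$2h_k\,\varphi_{N,w}(\mathcal N(h_k))\le4\int_{h_{k+1}}^{h_k}\varphi_{N,w}(\mathcal N(h))\,dh.$$

Apply Minkowski's inequality, let $K\to\infty$, and use $4\cdot2^{1/4}<5$. The second claim follows from Markov's inequality and Thm. 1. □

*Proof of Cor. 1.* By Thm. 1, the violation probability is at most $\mathbb E\,\sigma_\nu^2/r^2\le\epsilon$. □

### A.2. Lower Bound at Typical Sample Sizes

A valid set $\mathcal P$ is non-empty, as the constraint $g\equiv1$ shows. For continuous $f$, let $a=\inf_{Q\in\mathcal P}Qf$ and $b=\sup_{Q\in\mathcal P}Qf$. Applying Def. 1 to $Qf-b$ and to $a-Qf$ gives

$$\Pi_n(Pf>b)\le\epsilon,\qquad\Pi_n(Pf<a)\le\epsilon. \tag{EC.2}$$

For a real random variable $X$, define the concentration function $\mathcal Q(X;\lambda)=\sup_t\Pr(t\le X\le t+\lambda)$. Write $\mathcal Q_n$ when it is computed under the posterior. By Eq. (EC.2),

$$\mathcal Q_n(Pf;\lambda)<1-2\epsilon\quad\Longrightarrow\quad b-a>\lambda. \tag{EC.3}$$

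We will use the Kolmogorov–Rogozin inequality (Rogozin 1961). It states that, for independent $X_1,\dots,X_k$ and an absolute constant $C$,

$$\mathcal Q\Big(\sum_iX_i;\lambda\Big)\le C\Big(\sum_i\big(1-\mathcal Q(X_i;\lambda)\big)\Big)^{-1/2}. \tag{EC.4}$$

The next lemma compares the weight of a true codeword with the total weight of false ones.

**LEMMA EC.2.** *Let $V_1,V_2,\dots$ be i.i.d. and positive with mean 1, and let $\Sigma_K=V_1+\dots+V_K$. Let $V_0$ be independent of them, with distribution function $\Psi(v)=\mathbb E[V_1\mathbf 1\{V_1\le v\}]$. Put $\psi=\Psi(V_0)$. Then, for $t>0$:*

1. *$\Pr(V_0\le t)\le t$ and $\Pr(\psi\le t)\le t$.*
2. *The variable $Z=\sup_{K\ge0}(K\psi/2-\Sigma_K)/V_0$ satisfies $\Pr(Z>t\mid V_0)\le e^{-t}$.*
3. *$\mathbb E\sup_{K\ge0}\left|\log\dfrac{V_0+\Sigma_K}{V_0+K}\right|\le4$.*

*Proof.* Part 1 follows from $\Psi(t)\le t$ and the probability integral transform.

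For part 2, use $e^{-u}\le1-\frac12u\mathbf 1\{u\le1\}$ for $u\ge0$ to obtain

$$\mathbb E[e^{-V_1/V_0}\mid V_0]\le1-\frac{\psi}{2V_0}\le e^{-\psi/(2V_0)}.$$

Given $V_0$, the process $\exp((K\psi/2-\Sigma_K)/V_0)$ is therefore a supermartingale starting at 1. Its maximal inequality gives the claim.

For part 3, the ratio is at most $\max\{1,\sup_{K\ge1}\Sigma_K/K\}$. By the maximal inequality for reverse martingales, this exceeds $e^t$ with probability at most $e^{-t}$. Its logarithm thus has mean at most 1. In the other direction, $Z\ge0$ and

$$(1+Z)(V_0+\Sigma_K)\ge V_0+ZV_0+\Sigma_K\ge V_0+\frac{K\psi}2\ge\frac\psi2(V_0+K).$$

So the negative logarithm of the ratio is at most $\log(2/\psi)+Z$. By parts 1 and 2, this has mean at most $\log2+2$. □

**A random prior.** Fix positive integers $D,L,M$ and a number $s>0$, and put $F=ML$. A *word* is an element of $\{-1,1\}^D$. Split the set $[F]$ of *features* into groups $G_1,\dots,G_L$ of size $M$. Given feature words $z_j$ for $j\in[F]$ and auxiliary words $a_{l,t}$ for $l\in[L]$, $t\in[M]$, set

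$$\theta_l=s\Big(\sum_{j\in G_l}z_j+\sum_{t=1}^Ma_{l,t}\Big)\in\mathbb R^D.$$

These words define a distribution $P$ of $(i,y)\in[D]\times\{-1,1\}^L$. The index $i$ is uniform. Given $i$, the labels $y_l$ are independent with means $\frac12\sin\theta_l(i)$.

An *environment* $\omega$ consists of the following independent uniform choices:

- for each group $l$, a number $T_l\in\{0,\dots,M-1\}$ and words $a_{l,1},\dots,a_{l,T_l}$;
- for each feature $j$, a number $R_j\in\{0,\dots,F-1\}$ and a *codebook*, which is a list of $1+2^{R_j}$ words.

The prior $\Pi^\omega$ picks a uniform position $U_j$ in each codebook and takes $z_j$ to be the word at that position. It picks the remaining auxiliary words uniformly. All these choices are independent.

**LEMMA EC.3.** *There is an absolute integer $C_0$ such that the following holds. Suppose*

$$F\ge64,\qquad Ms^2\le\tfrac14,\qquad ns^2\le F/8,\qquad D\ge C_0MF. \tag{EC.5}$$

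*Fix any values of the $n$ observed indices. With probability at least $1/720$ over $\omega$ and the labels, there is a function $|f|\le1$ for which the posterior of $\Pi^\omega$ satisfies $\mathcal Q_n(Pf;s/10)\le0.999$.*

*Proof.* The joint law can also be generated as follows. Draw all $z_j$ and $a_{l,t}$ independently and uniformly, and then draw the labels. Independently draw the $T_l$, the $R_j$, and for each $j$ an infinite sequence of uniform *decoy* words. Codebook $j$ consists of $z_j$ and the first $2^{R_j}$ decoys, in random order. In this representation, changing $R_j$ does not change the data.

Deleting $z_j$ from $\theta_l$ changes one label mean per observation by at most $s/2$. The relative entropy between sign variables with means $\mu,\mu'$ is at most $(\mu-\mu')^2/(1-\mu'^2)$. Since all label means lie in $[-\frac12,\frac12]$,

$$I(z_j;\mathcal S_n\mid\text{all other feature and auxiliary words})\le ns^2/3\le F/24. \tag{EC.6}$$

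*Step 1: One feature.* Let $\mathcal F_j$ be generated by the data and by all of $\omega$ except $R_j$ and codebook $j$. Define

$$w_j(z)=2^D\Pr(z_j=z\mid\mathcal F_j)>0,\qquad v_j=w_j(z_j).$$

By Bayes' rule, the posterior of $U_j$ weights each position in proportion to $w_j$ of the word there. The true position therefore has posterior probability $v_j/(v_j+\Sigma^j)$, where $\Sigma^j$ is the sum of $w_j$ over the first $2^{R_j}$ decoys.

Given $\mathcal F_j$, the decoy weights and $V_0=v_j$ satisfy the hypotheses of Lemma EC.2. Let $\psi_j$ be the corresponding $\psi$. Define the events

$$A_j=\{32v_j\le2^{R_j}<64v_j\},\qquad B_j=A_j\cap\{v_j\le\Sigma^j\le512v_j\}.$$

On $B_j$, the true position has posterior probability in $[1/513,1/2]$. At most one value of $R_j$ realizes $A_j$, so $\Pr(A_j)\le1/F$.

By Eq. (EC.6) and data processing, $\mathbb E\log v_j=I(z_j;\mathcal F_j)\le F/24$. By part 1 of Lemma EC.2, the negative part of $\log v_j$ has mean at most 1. Hence, as $F\ge64$,

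$$\Pr(v_j>2^{F-6})\le\frac{F/24+1}{(F-6)\log2}\le\frac18.$$

The event $\{\psi_j>1/4,\ 2^{-5}\le v_j\le2^{F-6}\}$ thus has probability at least $1-\frac14-\frac1{32}-\frac18>\frac12$. On this event, exactly one admissible value of $R_j$ realizes $A_j$.

For that value, Markov's inequality bounds the conditional probability of $\Sigma^j>512v_j$ by $1/8$. Also $2^{R_j}\psi_j/2\ge4v_j$, so part 2 of Lemma EC.2 bounds the conditional probability of $\Sigma^j<v_j$ by $e^{-3}$. Therefore

$$\Pr(B_j)\ge\frac1{3F}. \tag{EC.7}$$

*Step 2: Two features.* Fix $j\ne k$. Condition on the data, all words and decoys, and all the numbers $T_l$ and $R_{j'}$ other than $R_j,R_k$. Then $v_j$ is a function of $R_k$ alone, and $v_k$ is a function of $R_j$ alone.

Let $O_{jk}$ be the maximum minus the minimum of $\log v_k$ as $R_j$ varies. At most $2+2O_{jk}$ values of $R_k$ realize $A_k$ for some $R_j$. For each of them, at most one $R_j$ realizes $A_j$. Hence

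$$\Pr(A_j\cap A_k)\le\frac{2+2\,\mathbb E\,O_{jk}}{F^2}. \tag{EC.8}$$

To bound $O_{jk}$, let $\mathcal F_{jk}$ be generated by the data and by all of $\omega$ except $R_j,R_k$ and their two codebooks. Let $w(z,z')$ be the conditional density of $(z_j,z_k)$ given $\mathcal F_{jk}$, relative to the uniform law. Denote its marginals by $\beta(z)$ and $\gamma(z')$, and put $\alpha(z)=w(z,z_k)/\gamma(z_k)$. Bayes' rule gives

$$v_k=\gamma(z_k)\,\frac{\sum_{z\in\text{codebook }j}\alpha(z)}{\sum_{z\in\text{codebook }j}\beta(z)}.$$

Apply part 3 of Lemma EC.2 to the numerator given $(\mathcal F_{jk},z_k)$, and to the denominator given $\mathcal F_{jk}$. With $K=2^{R_j}$, we get

$$\log v_k=\log\gamma(z_k)+\log\frac{\alpha(z_j)+K}{\beta(z_j)+K}+e_K,\qquad\mathbb E\sup_K|e_K|\le8.$$

The middle term lies between $0$ and $\Lambda=\log(\alpha(z_j)/\beta(z_j))$. We have $\mathbb E\Lambda=I_{jk}$, where $I_{jk}=I(z_j;z_k\mid\mathcal F_{jk})$. Also $\mathbb Ee^{-\Lambda}=1$, so the negative part of $\Lambda$ has mean at most 1. Consequently,

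$$\mathbb E\,O_{jk}\le\mathbb E|\Lambda|+16\le I_{jk}+18. \tag{EC.9}$$

If $j$ and $k$ lie in different groups, then $I_{jk}=0$, because the groups are independent given the indices. Suppose instead that $j,k\in G_l$. Let $\mathcal H$ be generated by the same variables as $\mathcal F_{jk}$, leaving out $T_l$ and $a_{l,1},\dots,a_{l,T_l}$. Exchanging $z_k$ with $a_{l,t+1}$ preserves their joint law with $(z_j,\mathcal H,a_{l,1},\dots,a_{l,t})$. Averaging over $T_l$ and using the chain rule and Eq. (EC.6),

$$I_{jk}=\frac1M\sum_{t=0}^{M-1}I(z_j;a_{l,t+1}\mid\mathcal H,a_{l,1},\dots,a_{l,t})=\frac1M\,I(z_j;a_{l,1},\dots,a_{l,M}\mid\mathcal H)\le\frac F{24M}.$$

Thus $\sum_{k\ne j}I_{jk}\le F/24$ for each $j$.

Let $X=\sum_j\mathbf 1_{B_j}$. Eqs. (EC.7)–(EC.9) give $\mathbb EX\ge1/3$ and $\mathbb EX^2\le1+38+\frac1{12}\le40$. By the Cauchy–Schwarz inequality,

$$\Pr(X\ge1)\ge1/360. \tag{EC.10}$$

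*Step 3: Separation.* For a word $z$ in the codebook of a feature $j\in G_l$, let $f_{j,z}(i,y)=y_lz(i)$. Then

$$Pf_{j,z}=\frac1D\sum_{i=1}^D\tfrac12z(i)\sin\theta_l(i).$$

When $z$ is the true word or a given decoy, the summands are i.i.d. under the joint law.

For $z=z_j$, their mean is $\frac12\sin s\,(\cos s)^{2M-1}\ge s/3$, using $Ms^2\le1/4$. Their variance is at most $Ms^2/2$. Chebyshev's inequality gives $\Pr(Pf_{j,z_j}<s/4)\le72M/D$.

For a decoy, each summand has moment generating function at most $\mathbb E\cosh(\lambda\theta_l(i)/2)\le\exp(\lambda^2Ms^2/4)$. The Chernoff bound gives $\Pr(Pf_{j,z}>s/8)\le e^{-D/(64M)}$.

Let $\mathcal E$ be the event that, in every codebook, the selected entry has $Pf_{j,z}\ge s/4$ and all other entries have $Pf_{j,z}\le s/8$. A union bound over at most $F2^{F-1}\le4^F$ decoys gives

$$\Pr(\mathcal E^c)\le\frac{72}{C_0}+\big(4e^{-C_0/64}\big)^F\le\frac1{720\cdot2000}$$

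for a sufficiently large absolute $C_0$. By Markov's inequality and Eq. (EC.10), with probability at least $1/720$ some $B_j$ occurs and the posterior probability of $\mathcal E^c$ is at most $1/2000$.

In that case some position in codebook $j$ has posterior probability in $[1/513,1/2]$. Let $z$ be the word there and let $f=f_{j,z}$. Each of the events $\{Pf\ge s/4\}$ and $\{Pf\le s/8\}$ has posterior probability at least $1/513-1/2000>0.001$. An interval of length $s/10$ misses one of them. □

**LEMMA EC.4.** *Let $d\ge2$, and let $\nu$ take values in $\{N,\dots,2N-1\}$. There is a prior on the distributions on $[d]$ under which, with probability at least $1-\delta$, some $|f|\le1$ satisfies*

$$\mathcal Q_\nu\big(Pf;c\,\varphi_{N,N}(d)\big)<1-2\epsilon,$$

*where $c=c(\epsilon,\delta)>0$.*

*Proof.* Take $B$ independent copies of the random prior that share the index $i$. The sample space then has $D2^{BL}$ points. Given the indices, the copies are independent and the posterior factorizes over them.

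Suppose Eq. (EC.5) holds for all $n<2N$. Choose $B_0$ with $C(0.001B_0)^{-1/2}<1-2\epsilon$, where $C$ is the constant in Eq. (EC.4). Then choose $B=B(\epsilon,\delta)$ so large that, with probability at least $1-\delta$, the conclusion of Lemma EC.3 holds in at least $B_0$ copies.

Let $f$ be the sum of the corresponding functions, divided by $B$. Then $|f|\le1$, and Eq. (EC.4) gives $\mathcal Q_n(Pf;s/(10B))<1-2\epsilon$. The law of the environments does not depend on $n$. Hence some fixed choice of environments succeeds with probability at least $1-\delta$ over $\nu$ and the data.

It remains to choose the parameters. Set

$$s^2=\frac{F}{16N},\qquad D=C_0M^2L,\qquad C_1=C_02^B,\qquad N_0=128^2C_1.$$

Eq. (EC.5) then holds whenever $F\ge64$ and $M^2L\le N$. Assume first that $d,N\ge N_0$.

- If $d\le C_1N$, take $L=1$ and $M=\lfloor\sqrt{d/C_1}\rfloor$. Then $s^4\ge d/(1024C_1N^2)$.
- If $d>C_1N$, take $L=\min\{N,\lfloor B^{-1}\log_2(d/(C_0N))\rfloor\}\ge1$ and $M=\lfloor\sqrt{N/L}\rfloor$. Then $F\ge\sqrt{NL}/2$, so $s^4\ge L/(1024N)$. Also $L\ge c\min\{N,\log(1+d/N)\}$.

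In both cases $F\ge64$, $M^2L\le N$, $D2^{BL}\le d$ and $s\ge c\,\varphi_{N,N}(d)$.

If $\min\{d,N\}<N_0$, then $\varphi_{N,N}(d)\le\sqrt{N_0/N}$. Use only two points, with a uniform prior on the probability of the first. The count $k$ of the first point is uniform on $\{0,\dots,n\}$. The posterior is a log-concave Beta law with variance

$$\frac{(k+1)(n-k+1)}{(n+2)^2(n+3)},$$

which is at least $c\delta/N$ with probability at least $1-\delta$. A log-concave density on $\mathbb R$ is bounded by the reciprocal of its standard deviation (Lovász and Vempala 2007, Lemma 5.5). The indicator of the first point therefore serves as $f$. □

*Proof of Thm. 3.* A maximal set with pairwise distances greater than $h$ has at least $d=\mathcal N(h)\ge2$ points. Place the prior of Lemma EC.4 on $d$ of them. If $|f|\le1$ on these points, then $hf/2$ is 1-Lipschitz there and has a 1-Lipschitz extension to $\Xi$. Apply Eq. (EC.3). □

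*Proof of Cor. 2.* The two general bounds follow from Thms. 2 and 3 with $\delta=1/4$.

Let $S$ denote the supremum. Since $\varphi_{N,N}(2)\ge N^{-1/2}$, we have $S\ge h_*:=\Delta/(2\sqrt N)$. Bound the integrand by 1 below $h_*$ and by $S/h$ above it. This gives $\mathcal J_{N,N}\le S(1+\frac12\log N)$.

Part 1 is immediate. For part 2, substitute $h=3N^{-1/m}u$ and use

$$\int_0^1\log(1+u^{-m})\,du\le m+1,\qquad\int_1^\infty u^{-m/4}\,du\le4.$$

With Jensen's inequality on $[0,1]$, we obtain, for every $w\ge1$ and an absolute $C$,

$$\mathcal J_{N,w}\le C\min\{1,m/w\}^{1/4}N^{-1/m}. \tag{EC.11}$$

For the lower bound take $h=N^{-1/m}/2$, for which $\mathcal N(h)\ge2^mN$.

For part 3, choose $h_0=C/\log N$ so that $\mathcal N(h)\le\sqrt N$ for $h\ge h_0$. The integral above $h_0$ is at most $N^{-3/8}$. The integral below $h_0$ is at most $CN^{-1/4}h_0^{3/4}$. For the lower bound take $h=c/\log N$, with $c$ small enough that $\mathcal N(h)\ge N^2$. □

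*Proof of Thm. 4.* Let $\bar\mu_n=\mu(\bar P_n)$. Let $\lambda_n$ be the largest eigenvalue of the posterior covariance of $\mu(P)$, with unit eigenvector $u$. The proof of Thm. 1, applied to linear $f$, shows that $\{Q:\|\mu(Q)-\bar\mu_n\|_2\le\sqrt{\lambda_n/\epsilon}\}$ is valid.

Given $\mathcal S_n$, the covariance of $u^T\bar\mu_{n+1}$ and $u^T\xi_{n+1}$ equals $\lambda_n$. The variance of $u^T\xi_{n+1}$ is at most $1+\lambda_n$. The Cauchy–Schwarz inequality, orthogonality of martingale increments and comparison with the sample mean give

$$\sum_{n\ge N}\mathbb E\frac{\lambda_n^2}{1+\lambda_n}\le\sum_{n\ge N}\mathbb E\|\bar\mu_{n+1}-\bar\mu_n\|_2^2\le\mathbb E\|\mu(P)-\bar\mu_N\|_2^2\le\frac mN.$$

Hence $\Pr(\lambda_\nu>t)\le2m/(N^2t^2)$ for $0<t\le1$. Taking $t=\sqrt{2m/\delta}/N$ proves part 1.

For part 2 with $m\ge N_0$, use the prior of Lemma EC.4 with $d=m$. Here $L=1$, and there are $D2^B\le m$ points, each of probability at most $1/D$. Send the $k$th point to $\sqrt D\,\mathbf e_k$, where $\mathbf e_k$ is the $k$th coordinate vector. The second moment matrix is then at most the identity. Any $|f|\le1$ becomes a linear function of Euclidean norm at most $2^{B/2}$, and Eq. (EC.3) gives the claim. For $m<N_0$, place the two-point prior of that lemma on $\{0,\mathbf e_1\}$. □

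### A.3. Prescribed Sample Sizes and Confidence Regions

*Proof of Thm. 5.* Identify $P$ with its probability vector $p$. For any probability vector $a$, put $a_i^\circ=(a_i+1/d)/2$. Consider the loss $\ell(p,a)=\mathrm{KL}(p^\circ\|a^\circ)$. The Bayes estimator is $\bar p_n$, and we denote its risk by $\kappa_n^\circ$. Pinsker's inequality and Eq. (EC.1) give

$$\kappa_N^\circ-\kappa_{N+1}^\circ=\mathbb E\,\mathrm{KL}(\bar p_{N+1}^\circ\|\bar p_N^\circ)\ge\tfrac18\mathbb E\|\bar p_{N+1}-\bar p_N\|_1^2\ge\tfrac18\mathbb E\,\sigma_N^4. \tag{EC.12}$$

From $N$ observations, form a sample of size $N+1$ by duplicating one of them, chosen uniformly. Given $p$, its count vector $(n_i)$ has density

$$U=\sum_{i:p_i>0}\frac{n_i-1}{N}\cdot\frac{n_i}{(N+1)p_i}$$

relative to the law of the counts of $N+1$ genuine observations.

Under the genuine law, $U$ is the average of $\mathbf 1\{\xi_t=\xi_{t'}\}/p_{\xi_t}$ over the $\binom{N+1}2$ pairs. Each term has second moment at most $d$, and has conditional mean 1 given either of its arguments. Distinct terms are therefore uncorrelated, and $\mathbb E(U-1)^2\le2d/N^2$.

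The Bayes estimator for $N+1$ observations depends only on the counts. Applying it to the enlarged sample gives a randomized estimator based on $N$ observations. Hence

$$\kappa_N^\circ-\kappa_{N+1}^\circ\le\mathbb E\big[(U-1)\,\ell(p,\bar p_{N+1})\big]\le\frac{\sqrt{2d}}N\,\|\ell(p,\bar p_{N+1})\|_{L^2}. \tag{EC.13}$$

It remains to bound the last norm. Let $H^2(p,a)=\sum_i(\sqrt{p_i}-\sqrt{a_i})^2$, which is jointly convex and at most 2. For $T\ge1$ and $0<t\le T$,

$$t\log t-t+1\le(4+\log T)(\sqrt t-1)^2.$$

To check this, write $t=x^2$. If $x<1/2$, the left side is at most 1. If $x\ge1/2$, split $x^2=(x-1)^2+(2x-1)$ in the term $2x^2\log x$, and use $\log x\le x-1$ on the second piece. This bounds the left side by $(3+\log t)(x-1)^2$.

Since $p_i^\circ/a_i^\circ\le d+1$, it follows that $\ell(p,a)\le(4+\log(d+1))\,H^2(p,a)$.

Let $n=N+1$, let $\hat p$ be the empirical distribution, and let $p'$ be a conditionally independent posterior draw. The pairs $(p,\hat p)$ and $(p',\hat p)$ have the same law. Convexity and the triangle inequality for $H$ give

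$$\|H^2(p,\bar p_n)\|_{L^2}\le\|H^2(p,p')\|_{L^2}\le4\|H^2(p,\hat p)\|_{L^2}.$$

Condition on $p$ and consider the $i$th term of $H^2(p,\hat p)$.

- If $p_i\ge1/n$, the term is at most $(\hat p_i-p_i)^2/p_i$, and $\mathbb E(\hat p_i-p_i)^4\le4p_i^2/n^2$.
- If $p_i<1/n$, the term is at most $|\hat p_i-p_i|$, and $\mathbb E(\hat p_i-p_i)^2\le1/n^2$.

Each term thus has $L^2$ norm at most $2/n$. Hence $\|H^2(p,\bar p_n)\|_{L^2}\le8\min\{1,d/N\}$. Combining this with Eqs. (EC.12) and (EC.13) proves the bound. The last claim follows from Thm. 1. □

*Proof of Thm. 6.* Let $D\ge50N$, and draw $a_1,\dots,a_D$ independently and uniformly from $\mathbb F_2^{N+1}$. Call the draw *good* if, for all distinct $u,u'\in\mathbb F_2^{N+1}$, the bits $a_i\cdot u$ and $a_i\cdot u'$ differ for at least $D/4$ indices $i$. By Hoeffding's inequality, goodness fails with probability at most $2^{N+1}e^{-D/8}\le0.01$. Also, $N$ independent uniform vectors in $\mathbb F_2^{N+1}$ are linearly dependent with probability at most $\sum_{k=0}^{N-1}2^{k-N-1}<1/2$.

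*Part 1.* Take $D=50N^2$. The prior draws $u$ uniformly. An observation is $(i,a_i\cdot u)$, with $i$ uniform on $[D]$.

The $N$ observed indices are distinct with probability at least $0.99$. So, with probability greater than $1/3$, the draw is good and the data impose $N$ independent linear equations on $u$. Some fixed choice of the $a_i$ retains this probability.

On this event the posterior is uniform on two vectors $u,u'$. Let $f$ be the indicator of the set $\{(i,a_i\cdot u):i\in[D]\}$. Then $Pf$ equals 1 with posterior probability $1/2$ and is otherwise at most $3/4$. Since $\epsilon<1/2$, Eq. (EC.2) forces a diameter of at least $1/4$.

*Part 2.* The upper bound follows from Thm. 2 and Eq. (EC.11) with $w=1$.

For the lower bound take $D=50N$. Draw further independent uniform vectors $b_{i,k}\in\mathbb F_2^{N+1}$ for $i\in[D]$ and $k\in[50N^2]$. The prior draws a uniform $u$ and independent uniform bits $r_1,\dots,r_D$. An observation is

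$$(i,\ a_i\cdot u;\ k,\ r_i+b_{i,k}\cdot u),$$

with $i$ and $k$ independent and uniform.

With $h=(100N)^{-1/m}\ge N^{-1/m}/3$, the ball contains $2D$ points at mutual distances greater than $h$. Encode the first two entries of an observation by one of these points. Encode the last two by distinct points of the ball within $h/4$ of it. Different clusters are then at least $h/2$ apart.

Integrate out the bits $r_i$. The first observation with a given index $i$, say with third entry $k_1$, reveals only $a_i\cdot u$ about $u$. Each later observation with that index reveals $(b_{i,k}+b_{i,k_1})\cdot u$. The posterior of $u$ is therefore uniform on the solutions of exactly $N$ linear equations.

The observed values of $k$ are distinct with probability at least $0.99$. In that case the $N$ coefficient vectors are independent and uniform. Now repeat the argument of part 1, taking $f$ to be $h/2$ times the indicator of the corresponding union of clusters. This function is 1-Lipschitz on the clusters and extends to $\Xi$. We obtain $\mathfrak D_N^{\rm fix}\ge h/8$. □

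*Proof of Thm. 7.* Choose $D=32N$ pairs of points, with all mutual distances greater than $h$. The prior selects one point from each pair by a fair coin, and $P$ is uniform on the selected points. Two selections that differ in $k$ pairs are at Wasserstein distance at least $hk/D$.

Given $n\le2N$ observations, at least $D/2$ of the coins remain independent and fair. If a set has diameter below $h/8$, all selections it contains differ from a fixed one in fewer than $D/8$ pairs. By Hoeffding's inequality, its posterior probability is at most $e^{-D/16}<1/4$. Therefore

$$\tfrac12<1-\epsilon\le\Pr\big(\operatorname{diam}\mathcal P(\mathcal S_n)\ge h/8\big)+\tfrac14.\qquad\square$$
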